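# The separation needed to segment a mixture of ellipsoidal densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Brazey, Godichon-Baggioni and Portier segment point clouds with a mixture of densities concentrated near ellipsoids. We determine how close the components can be before no method can succeed. Fix a dimension $d\ge2$. Consider at most $K$ ellipsoids, with bounded centers and with axes bounded above and below, of thickness at most $\sigma$, whose parameters are at mutual distance at least $\Delta$. Put $p=d(d+3)/2$ and $s=\sigma K^{1-1/p}/\Delta$. For $K\ge2$ and $\sigma\le\Delta K^{1/p}\le c_0$, where $c_0$ is a small constant, the worst-case proportion of points that can be labelled correctly is of order $\min(1,1/s)$. It tends to one if and only if $s\to0$. In dimension three the critical separation is thus $\sigma K^{8/9}$, with no logarithmic factor. The lower bound is a construction. Its optimality follows from a new estimate, proved by an entropy argument, on the overlap of thin curves with tangencies of bounded order.

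**Keywords:** Ellipsoidal mixture model; Clustering threshold; Lower bound; Tangencies; Entropy.

## 1 Introduction

A depth sensor returns points on the surfaces of objects, and a basic task is to decide which point belongs to which object. For simple shapes, this is a clustering problem in a mixture model with one component per shape. Brazey and Portier [2] took this approach for spheres. Brazey, Godichon-Baggioni and Portier [1] extended it to ellipsoids through the density

$$f_{\theta,\sigma}(x)\ \propto\ \exp\Big(-\frac{(\rho_\theta(x)-1)^2}{2\sigma^2}\Big),\qquad \rho_\theta(x)=\sqrt{(x-\mu)^T\Sigma^{-1}(x-\mu)},\qquad \theta=(\mu,\Sigma).$$

They prove convergence rates for a single component and fit mixtures with an EM-type algorithm. In their simulations this algorithm separates three intersecting ellipsoids, although the points shared by two of them make estimation harder. We ask how far this can be pushed, by any algorithm, as the ellipsoids become more numerous and closer together.

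The question has been studied at length for components concentrated around points. For $K$ spherical Gaussians of standard deviation $\sigma$, the relevant separation is $\sigma\sqrt{\log K}$ [3, 4]. For equally weighted components with covariance at most $\sigma^2I$, it is $\sigma\sqrt K$ [5]. These results do not cover thin shells. Two shells with well separated parameters can cross, and can even be tangent along a curve.

The closest earlier work is in harmonic analysis. Wolff [6] bounded the overlap of thin annuli in the plane. Pramanik, Yang and Zahl [7] extended his theorem to $C^2$ curves, and Zahl [8] to smooth curves with higher order tangencies, including ellipses. Hickman and Zahl [9] studied axis-parallel ellipsoids. By [8, Theorem 1.11], a typical point of a non-concentrated family of curves of thickness $\sigma$ lies on at most $\sigma^{-\varepsilon}$ of them. This is not enough for segmentation, which requires a typical point to lie on exactly one.

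We have two aims. The first is to construct mixtures that cannot be segmented when the separation is of order $\sigma K^{1-1/p}$ or less, where $p$ is the number of parameters of an ellipsoid. The second is to prove that no arrangement is worse, whatever its tangencies and weights. Both results hold in fixed dimension, for parameters in a fixed compact set. Above the threshold, a segmentation can also be learned from unlabelled data. A further example shows that one individual component can stay hidden at much larger separations.

The main tool is Theorem 4.1. It gives multiplicity one, without any loss in the thickness, though not the sharp Lebesgue exponents of [8]. As in [8], curves are compared through their jets. The proof borrows three further ideas: alternating walks from Christ [10], summation of entropy over scales from Hochman and Shmerkin [11], and the freezing of coefficients at a fixed ratio of scales, as in Guth [12].

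Section 2 sets up the model and Section 3 gives the statistical results. Section 4 states the overlap estimates behind them. All proofs are in the Appendix.

## 2 The ellipsoidal mixture model and its segmentation

### 2.1 The component density

Fix $d\ge2$ and $R\ge2$, and let $p=d(d+3)/2$. We view $\theta=(\mu,\Sigma)$ as a point of $\mathbb R^p$, with $|\theta|^2=|\mu|^2+\operatorname{tr}\Sigma^2$, and restrict it to

$$\mathcal P=\{(\mu,\Sigma):\ |\mu|\le R,\ \ R^{-1}I_d\preceq\Sigma\preceq RI_d\}.$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $R$, which may change from line to line. The symbol $\asymp$ means equality up to such constants. The ellipsoid and its shell of thickness $\tau$ are

$$S_\theta=\{\rho_\theta=1\},\qquad S_\theta(\tau)=\{|\rho_\theta-1|\le\tau\}.$$

As noted in [1], a vector with density $f_{\theta,\sigma}$ can be written $\mu+\Sigma^{1/2}WU$. Here $U$ is uniform on the unit sphere, and $W$ is independent of $U$, with density proportional to $w^{d-1}e^{-(w-1)^2/(2\sigma^2)}$ on $(0,\infty)$. For $\theta\in\mathcal P$ and $\sigma,\tau\in(0,1]$, polar coordinates and the substitution $w=1+\sigma\zeta$ give

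$$f_{\theta,\sigma}\asymp\frac1\sigma e^{-(\rho_\theta-1)^2/(2\sigma^2)},\qquad \mathbb E\,e^{(W-1)^2/(4\sigma^2)}\le C,\qquad \operatorname{vol}S_\theta(\tau)\asymp\tau. \tag{2.1}$$

### 2.2 Separated mixtures

Let $0<\sigma\le1$ and $\Delta>0$. We denote by $\mathcal M(K,\sigma,\Delta)$ the set of mixtures $h=\sum_k\pi_kf_{\theta_k,\sigma_k}$ with at most $K$ components and arbitrary weights, such that

$$\theta_k\in\mathcal P,\qquad 0<\sigma_k\le\sigma,\qquad |\theta_j-\theta_k|\ge\Delta\quad(j\ne k).$$

Let $X$ be drawn from $h$, and let $Z$ be the index of its component. The smallest probability of error in guessing $Z$ from $X$ is

$$\operatorname{err}(h)=1-\int\max_k\pi_kf_{\theta_k,\sigma_k}(x)\,dx.$$

It is attained by a rule that knows all the parameters. It therefore bounds from below the error, on a new point, of every procedure trained on any amount of data. We write $\operatorname{err}^*$ for the supremum of $\operatorname{err}(h)$ over $\mathcal M(K,\sigma,\Delta)$, and set

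$$s=\frac{\sigma K^{1-1/p}}{\Delta}.$$

## 3 Limits of segmentation

### 3.1 The lower bound

Let $c_0>0$ be a small enough constant, depending on $d$ and $R$. We consider the range

$$K\ge2,\qquad \sigma\le\Delta K^{1/p}\le c_0. \tag{3.1}$$

Up to the value of $c_0$, the last inequality is needed for $K$ separated parameters to fit in $\mathcal P$. The middle one says that $s\le K$. Beyond it, the accuracy $1/K$ of a constant guess already exceeds $1/s$.

**Theorem 3.1.** *Under (3.1),*

$$\operatorname{err}^*\ge1-\frac Cs\qquad\text{and}\qquad \operatorname{err}^*\ge c\min(s,1).$$

*Each bound is achieved by a mixture with equal weights and with $\sigma_k=\sigma$ for all $k$.*

See Appendix A.1 for the proof.

### 3.2 Optimality of the lower bound

The construction behind Theorem 3.1 packs many shells into a small volume and makes no use of tangencies. A tangent pair overlaps far more than a transverse pair, so one might expect worse configurations to exist. They do not.

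**Theorem 3.2.** *There is $\alpha=\alpha(d,R)>0$ such that every $h\in\mathcal M(K,\sigma,\Delta)$ satisfies*

$$\operatorname{err}(h)\le Cs^\alpha\qquad\text{and}\qquad 1-\operatorname{err}(h)\ge c\min(1,1/s).$$

See Appendix A.2 for the proof. The two theorems together locate the threshold.

**Corollary 3.3.** *Under (3.1), $1-\operatorname{err}^*\asymp\min(1,1/s)$. Along any sequence $(K,\sigma,\Delta)$ satisfying (3.1), with $d$ and $R$ fixed,*

$$\operatorname{err}^*\to0\iff\frac{\Delta}{\sigma K^{1-1/p}}\to\infty,\qquad \operatorname{err}^*\to1\iff\frac{\Delta}{\sigma K^{1-1/p}}\to0.$$

**Remark.** The critical separation is $\sigma K^{4/5}$ for $d=2$ and $\sigma K^{8/9}$ for $d=3$. The number $p$ enters the proofs only through packing counts in parameter space. If all components are spheres, the same proofs apply with $p=d+1$, and give $\sigma K^{3/4}$ for $d=3$.

### 3.3 Unknown parameters

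The threshold does not move when the ellipsoids, weights and thicknesses must be estimated.

**Theorem 3.4.** *Let $K,\sigma,\Delta,R$ be known. From $n$ independent unlabelled points of $h\in\mathcal M(K,\sigma,\Delta)$, one can construct at most $K$ parameters, pairwise $\Delta$-separated, and a rule $\widehat\phi$ that assigns one of them to a point or abstains. For a new pair $(X,Z)$, with abstention counted as failure,*

$$\mathbb P\big(|\widehat\phi(X)-\theta_Z|<\Delta/2\big)\ \ge\ 1-Cs^\alpha-C\sqrt{\frac{K\log(2nK)}n}.$$

Being at distance less than $\Delta/2$ is a partial matching between true and estimated parameters. So this event means that $X$ is correctly labelled, up to a renaming of the components. See Appendix A.3 for the proof. We make no claim about computing time.

### 3.4 A hidden component

Theorem 3.2 bounds an average over components, and this is essential. Let $t_1(x)=\pi_1f_{\theta_1,\sigma_1}(x)/h(x)$ be the membership probability of the first component, as computed by the E-step of [1] at the true parameters.

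**Proposition 3.5.** *If $K\ge2$ and $\sigma\le\Delta K^{1/d}\le c_0$, there is a mixture in $\mathcal M(K,\sigma,\Delta)$, with $K$ equal weights and thicknesses, such that*

$$\mathbb E[t_1(X)\mid Z=1]\le C\Big(\frac{\Delta}{\sigma K^{2-1/d}}\Big)^{1/2}+C\sigma^2.$$

See Appendix A.4 for the proof. Within this range, take $d=3$ and $\sigma K^{8/9}\ll\Delta\ll\sigma K^{5/3}$. Almost all points can then be labelled correctly, yet one component receives almost no membership weight from its own points.

## 4 Overlap of thin curves and shells

Let $g_1,\dots,g_K\in C^{m+1}[0,1]$, with $m\ge1$. Assume that, for some $A\ge1$, every difference $u=g_j-g_i$ satisfies

$$|u^{(m+1)}(x)|\le A\max_{0\le q\le m}|u^{(q)}(x)|,\qquad x\in[0,1]. \tag{4.1}$$

This holds, for instance, for polynomials of degree at most $m$. Let $N(t)$ be the number of ordered pairs $i\ne j$ with $\|g_i-g_j\|_\infty\le t$. For $\tau>0$, let

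$$E_i=\{x\in[0,1]:\ |g_i(x)-g_j(x)|\le\tau\ \text{ for some }j\ne i\}.$$

**Theorem 4.1.** *Under (4.1), there are $\beta=\beta(m)\in(0,1)$ and $C=C(m,A)$ such that*

$$\sum_{i=1}^K|E_i|\le CK^{1-\beta}\sum_{r\ge0}\big(2^{-r}N(2^r\tau)\big)^\beta.$$

See Appendix B for the proof. Restricting ellipsoids to random curves gives the following consequence, proved in Appendix C.

**Lemma 4.2.** *There is $\beta=\beta(d,R)\in(0,1)$ with the following property. Let $\theta_1,\dots,\theta_K\in\mathcal P$ be $\Delta$-separated, let $\pi_i\ge0$, and let $X_i$ have density $f_{\theta_i,\sigma_i}$. For every $\tau>0$,*

$$\sum_i\pi_i\,\mathbb P\big(X_i\in S_{\theta_i}(\tau)\cap S_{\theta_j}(\tau)\text{ for some }j\ne i\text{ with }\pi_j\ge\pi_i\big)\le C\Big(\frac{\tau K^{1-1/p}}\Delta\Big)^\beta\sum_i\pi_i.$$

## Conclusion

For ellipsoids of bounded geometry in fixed dimension, and in the range (3.1), the separation $\sigma K^{1-1/p}$ is the worst-case limit of segmentation in the model of [1]. Three questions remain. Our exponent $\alpha$ is not explicit, and we only know that the best one is at most $1$. We do not know whether an efficient algorithm reaches the threshold. Finally, Proposition 3.5 gives only a lower bound on the separation needed to resolve every component.

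## A Proofs of the statistical results

### A.1 Proof of Theorem 3.1

Put $\delta=\Delta K^{1/p}$, so that $s=K\sigma/\delta$. Choose $K$ points $\theta_k$ of a grid of mesh $2\Delta$ in $\mathbb R^p$, all within $C\delta$ of $(0,I_d)$. For small $c_0$, their $\Delta$-neighbourhoods lie in $\mathcal P$. Write $f_k=f_{\theta_k,\sigma}$ and take equal weights.

We have $|\rho_{\theta_k}(x)-|x||\le C\delta(1+|x|)$. Hence, for a suitable $C_1\ge2$,

$$|\rho_{\theta_k}(x)-1|\ge\tfrac12\big||x|-1\big|\quad\text{outside}\quad V=\{x:\big||x|-1\big|\le C_1\delta\}.$$

Since $\operatorname{vol}V\le C\delta$, (2.1) gives $\int\max_kf_k\le C\delta/\sigma+C\le C\delta/\sigma$. Dividing by $K$ proves the first bound.

For the second bound, let $C_2$ be a large constant. If $s\ge C_2$, the first bound gives an error of at least $1/2$. Assume $s<C_2$ and set

$$\tau=C_2\delta/K=C_2\sigma/s>\sigma.$$

Suppose first that $K\ge K_0$, with $K_0$ a large constant. Then $\tau/\Delta=C_2K^{-(1-1/p)}$ is as small as we wish, and the shells $S_{\theta_k}(\tau)$ lie in $V$. Their volumes add up to at least $cK\tau=cC_2\delta$, which exceeds $2\operatorname{vol}V$ for large $C_2$. So the number $\nu(x)$ of these shells containing $x$ satisfies

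$$\int\lfloor\nu/2\rfloor\ge\tfrac12\Big(\int\nu-\operatorname{vol}V\Big)\ge cK\tau.$$

Replace $\Sigma_k$ by $(1+\xi_k)^2\Sigma_k$, where the $\xi_k$ are independent and uniform on $[-2\tau,2\tau]$. Each parameter moves by at most $C\tau\le\Delta/2$, so the new mixture $h'$ is in $\mathcal M(K,\sigma,\Delta)$. A point $x\in S_{\theta_k}(\tau)$ lies in the new shell of thickness $\sigma$ whenever $|\xi_k-(\rho_{\theta_k}(x)-1)|\le\sigma/2$. This event has probability $\sigma/(4\tau)$.

Let $\nu'(x)$ count the new shells of thickness $\sigma$ containing $x$. Group the $\nu(x)$ old shells into disjoint pairs. Then $(\nu'(x)-1)_+$ is at least the number of pairs whose two new shells both contain $x$. By (2.1),

$$\mathbb E\operatorname{err}(h')\ge\frac c{K\sigma}\,\mathbb E\int(\nu'-1)_+\ge\frac c{K\sigma}\Big(\frac\sigma{4\tau}\Big)^2\int\lfloor\nu/2\rfloor\ge\frac{c\sigma}\tau\ge cs.$$

If $K<K_0$, take two unit spheres centered at $0$ and $(\Delta,0,\dots,0)$, with equal weights. Both shells of thickness $\sigma$ contain every $x$ with $||x|-1|\le\sigma/2$ and $|x_1-\Delta/2|\le\min(1,\sigma/\Delta)/8$. These points have volume at least $c\sigma\min(1,\sigma/\Delta)$. The error is therefore at least $c\min(1,\sigma/\Delta)\ge c\min(1,s)$. ∎

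### A.2 Proof of Theorem 3.2

For the first bound we may assume $s\le1$. Put $\tau=\sigma/\sqrt s$. Let $\phi_h(x)$ be the parameter of the heaviest component whose shell of thickness $\tau$ contains $x$, with ties broken by index. The rule abstains if there is no such component.

An error requires either that $X\notin S_{\theta_Z}(\tau)$, or that $X$ lies both in its own shell and in that of another component at least as heavy. By (2.1) and Lemma 4.2,

$$\mathbb P(\phi_h(X)\ne\theta_Z)\le C\sigma^2/\tau^2+C(s\tau/\sigma)^\beta\le Cs^\alpha,\qquad \alpha=\beta/2. \tag{A.1}$$

For the second bound, fix $s_1\le1$ with $Cs_1^\alpha\le1/2$. The case $s\le s_1$ follows from (A.1). Otherwise put $M=s/s_1$. Each $\theta_k$ has at most $CM$ other parameters within distance $M^{1/p}\Delta$. A greedy colouring thus splits the components into at most $CM$ families, each $M^{1/p}\Delta$-separated.

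Split these families into groups of size at most $K'=\max(1,\lfloor K/M\rfloor)$. Since $K'\ge K/(2M)$, there are still at most $CM$ groups, and one has total weight at least $c/M$. Either this group is a single component, or

$$\sigma K'^{\,1-1/p}/(M^{1/p}\Delta)\le s/M=s_1.$$

In both cases some rule labels its points correctly with probability at least $1/2$. Applied to $h$, that rule is correct with probability at least $c/M$. ∎

### A.3 Proof of Theorem 3.4

Assume $s\le1$, and keep $\tau$ and $\phi_h$ from A.2. For $h,h'\in\mathcal M=\mathcal M(K,\sigma,\Delta)$, let $B(h,h')$ be the set of points $x$ at which one of the following holds:

- $\phi_h$ abstains;
- neither rule abstains, $|\phi_h(x)-\phi_{h'}(x)|\ge\Delta/2$, and the weight of $\phi_h(x)$ in $h$ is at most the weight of $\phi_{h'}(x)$ in $h'$.

Writing $P_h$ for the law with density $h$, we claim that

$$P_h(B(h,h'))\le Cs^\alpha. \tag{A.2}$$

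By (A.1), it suffices to bound the probability of the following event. The point $X$ lies in its own shell and in the shell of a component of $h'$ that is at least as heavy and at distance at least $\Delta/2$.

Pool the components of $h$ and $h'$. Each is at distance less than $\Delta/2$ from at most one other. Delete one member of each such close pair, using independent fair coins. The remaining family is $\Delta/2$-separated, has at most $2K$ members, and has total weight at most $2$. Two components that do not form a close pair both survive with probability at least $1/4$. Applying Lemma 4.2 and averaging over the coins proves (A.2).

We now use the minimum distance method [14]. Let $\mathcal B$ be the class of all sets $B(h,h')$, and put $\|P-P'\|=\sup_{B\in\mathcal B}|P(B)-P'(B)|$. Let $P_n$ be the empirical measure. Choose $\widehat h\in\mathcal M$ minimizing $\|P_{\widehat h}-P_n\|$ up to $1/n$, and set $\widehat\phi=\phi_{\widehat h}$.

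Outside $B(h,\widehat h)\cup B(\widehat h,h)$, neither rule abstains and $|\widehat\phi-\phi_h|<\Delta/2$. By (A.1) and two applications of (A.2), the probability of failure given the sample is at most

$$Cs^\alpha+\|P_h-P_{\widehat h}\|\le Cs^\alpha+2\|P_h-P_n\|+1/n.$$

A shell is defined by two quadratic inequalities, so shells have at most $(n+1)^C$ traces on $n$ points. The trace of a set in $\mathcal B$ is determined by the traces of at most $2K$ shells, the ordering of their weights, and the matching formed by the close pairs. So $\mathcal B$ has at most $\mathcal S=(2nK)^{CK}$ traces. The Vapnik–Chervonenkis inequality [14, Chapter 3] gives $\mathbb E\|P_h-P_n\|\le C\sqrt{\log(2\mathcal S)/n}$, which finishes the proof. ∎

### A.4 Proof of Proposition 3.5

The first component is the unit sphere. Put $\lambda=C_3\Delta K^{1/d}$, with $C_3\ge1$ a large constant, and $B=4\sqrt d+1$. Choose $a_2,\dots,a_K\in[1,2]^d$ at mutual distance at least $cK^{-1/d}$. Let $b_2,\dots,b_K$ be independent and uniform on $[-B,B]$. The $k$-th ellipsoid is

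$$|x|^2-1+\lambda(a_k\cdot x-b_k)^2=0.$$

The left side equals $\kappa_k(\rho_{\theta_k}^2-1)$, where $\kappa_k=1+O(\lambda)$ and $\Sigma_k^{-1}=(I_d+\lambda a_ka_k^T)/\kappa_k$. For small $c_0$ we have $\theta_k\in\mathcal P$. Since $1/\kappa_k$ is the least eigenvalue of $\Sigma_k^{-1}$, the matrix $\lambda a_ka_k^T$ is a Lipschitz function of $\theta_k$. This function vanishes at the unit sphere. The $K$ parameters are therefore separated by $c\lambda K^{-1/d}\ge\Delta$. Give every component thickness $\sigma$ and weight $1/K$.

Fix $x$ with $1/2\le|x|\le2$, and put $\zeta=(|x|-1)/\sigma$. If $\lambda(a_k\cdot x-b_k)^2\le\sigma$, then

$$|\rho_{\theta_k}(x)-1|\le(1+C\lambda)\sigma|\zeta|+C\sigma.$$

For small $c_0$, this gives $f_{\theta_k,\sigma}(x)\ge ce^{-\zeta^2/4}f_{\theta_1,\sigma}(x)$. The number $\nu$ of such $k$ is binomial, with parameters $K-1$ and $\eta=\sqrt{\sigma/\lambda}/B$. Hence

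$$\mathbb E_b\,t_1(x)\le Ce^{\zeta^2/4}\,\mathbb E\frac1{1+\nu}\le\frac{Ce^{\zeta^2/4}}{K\eta}.$$

Integrate against $f_{\theta_1,\sigma}$ and use (2.1). The points with $|x|\notin[1/2,2]$ contribute at most $C\sigma^2$. The stated bound holds on average over the $b_k$, and so for some choice of them. ∎

## B Proof of Theorem 4.1

The idea is to walk along the curves, switching from one to another where they meet. If overlaps are frequent, the walk reaches many nearby curves. At scales where the contacts look tangential it reaches strictly more than is needed, and this surplus makes the sum over all kinds of contact converge.

Dividing the functions by $\tau$, we assume $\tau=1$. Let $L\ge2$ be an integer, to be fixed in Step 4. In this appendix $n$ indexes the scales $\ell_n=L^{-n}$. **Constants $c,C$ depend only on $m$ and $A$, while $C_L$ may also depend on $L$.** We write $H$ for Shannon entropy.

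Apply Gronwall's inequality to the vector $(\ell^qu^{(q)})_{q\le m}$ and use (4.1). For every difference $u$, this gives

$$\max_{q\le m+1}\ell^q|u^{(q)}(y)|\le C\max_{q\le m}\ell^q|u^{(q)}(x)|\qquad\text{if }|x-y|\le\ell\le1. \tag{B.1}$$

### Step 1: pairing the curves

For each $x$, sort the values $g_i(x)$, breaking ties by index. Cut the list at every gap larger than $1$. In each block, pair the first index with the second, the third with the fourth, and so on. Let $\Omega$ be the set of triples $(i,j,x)$ such that $i<j$ are paired at $x$. Give it the product of counting measure and Lebesgue measure.

A block of size $b\ge2$ yields at least $b/3$ pairs, so $\sum_i|E_i|\le3|\Omega|$. On $\Omega$, the pair $(i,x)$ determines $j$, and $(j,x)$ determines $i$.

### Step 2: sorting the contacts

Let $(i,j,x)\in\Omega$ and $u=g_j-g_i$. Put $b_0=1$ and $b_q=|u^{(q)}(x)|$ for $1\le q\le m$. For $n\ge0$, let $k(n)$ be the smallest $q$ that maximizes $b_q\ell_n^q$. The sequence $k(n)$ is nonincreasing and eventually zero. Let $n_k$ be the number of times it equals $k$, and call $(n_1,\dots,n_m)$ the *type* of the triple. The type determines the sequence. Set

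$$T=L^{\,n_1+2n_2+\dots+mn_m},\qquad n_*=n_2+\dots+n_m.$$

From $n$ to $n+1$, the quantity $\max_qb_q\ell_n^q$ is divided by exactly $L^{k(n)}$ if $k(n+1)=k(n)$. At the other indices, of which there are at most $m$, it is divided by a number in $[1,L^m]$. Its final value is $1$. The type therefore determines it up to a factor $C_L$, for every $n$. In particular, the type determines $b_k$ up to a factor $C_L$ whenever $n_k\ge1$.

We can thus split the triples of a given type into at most $C_L$ *classes*, on each of which there are constants $a_k\ne0$ with

$$|u^{(k)}(x)-a_k|\le L^{-m}|a_k|\qquad\text{whenever }n_k\ge1. \tag{B.2}$$

Fix a class. Put $a_0=1$ and $t_n=|a_{k(n)}|\,\ell_n^{k(n)}$. Then $t_0\le C_LT$, and every triple in the class satisfies

$$\ell_n^q|u^{(q)}(x)|\le2t_n\qquad(0\le q\le m,\ n\ge0). \tag{B.3}$$

Let $\omega K$ be the measure of the class, and assume $\omega>0$. We shall prove that

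$$\omega^{1/\beta}\le C_L\,L^{-n_*/2}\,\frac{N(C_LT)}{KT}. \tag{B.4}$$

This implies the theorem. Indeed, a type is determined by $T$ and $(n_2,\dots,n_m)$, and $L^{-\beta n_*/2}$ is summable over $(n_2,\dots,n_m)$. It remains to sum over $T$, rounding $C_LT$ up to a power of two.

### Step 3: entropy and cells

Let $(I,J,X)$ be uniform on the class, and put $X_n=\ell_n\lfloor X/\ell_n\rfloor$. Define

$$D_n=\big(\log L-H(X_{n+1}\mid I,X_n)\big)+\big(\log L-H(X_{n+1}\mid J,X_n)\big).$$

Both terms are nonnegative. By Step 1, each value of $(I,X_n)$ has probability at most $\ell_n/(\omega K)$. Since $H(I)\le\log K$, we get $H(X_n\mid I)\ge n\log L-\log(1/\omega)$. The same holds for $J$. The chain rule now gives, for $V\in\{I,J\}$ and $n\le n'$,

$$\sum_{l\ge0}D_l\le2\log\frac1\omega,\qquad H(X_{n'}\mid V,X_n)\ge(n'-n)\log L-\sum_{n\le l<n'}D_l. \tag{B.5}$$

Define side lengths and cells by

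$$w_{n,q}=\min_{0\le l\le n}t_l\ell_l^{-q},\qquad Q_n=\Big(X_n,\ \big(\lfloor g_I^{(q)}(X_n)/w_{n,q}\rfloor\big)_{0\le q\le m}\Big).$$

Apply (B.1) with each of the lengths $\ell_0,\dots,\ell_n$. For any difference $u$ and $|x-y|\le\ell_n$, we obtain

$$|u^{(q)}(x)|\le2w_{n,q}\ \text{ for all }q\le m\quad\Longrightarrow\quad|u^{(q)}(y)|\le Cw_{n,q}\ \text{ for all }q\le m. \tag{B.6}$$

By (B.3), the hypothesis holds for $u=g_J-g_I$ at $x=X$. It also holds at $x=X_{n+1}$ for the difference of two functions giving the same value of $Q_{n+1}$, because $w_{n+1,q}\le w_{n,q}$. Taking $y=X_n$ in these two cases gives

$$H(Q_n\mid J,X_n)\le C,\qquad H(Q_n\mid Q_{n+1})\le C. \tag{B.7}$$

In particular,

$$H(Q_{n+1})-H(Q_n)\ge H(Q_{n+1}\mid Q_n)-C\ge-C. \tag{B.8}$$

### Step 4: tangential scales

Call $n$ *regular* if $k=k(n)\ge2$, $n\ge k$, and $k(n-k)=k(n+k)=k$. All but at most $2m^2$ of the indices $n<n_*$ are regular. Put $M=2m^2$. We claim that, for regular $n$,

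$$H(Q_{n+1}\mid Q_n)\ge\Big(1+\frac{k(k+1)}2\Big)\log L-(M+1)\sum_{l=n}^{n+k-1}D_l-C. \tag{B.9}$$

*The differences are nearly monomials.* Take a triple in the class. For $q<k$, (B.3) at the scale $n+k$ gives $|u^{(q)}(x)|\le2L^{-k}|a_k|\ell_n^{k-q}$. By (B.3) at the scale $n-k$ and (B.1), we have $|u^{(k+1)}|\le CL^{-k}|a_k|/\ell_n$ within distance $\ell_n$ of $x$. Together with (B.2), Taylor's formula gives

$$\Big|u^{(k-q)}(y)-a_k\frac{(y-x)^q}{q!}\Big|\le CL^{-k}|a_k|\ell_n^q\qquad(1\le q\le k,\ |y-x|\le\ell_n). \tag{B.10}$$

*The walk.* We define triples $(I^v,J^v,X^v)$ for $1\le v\le M+1$. The first is a copy of $(I,J,X)$. Given the first $v$ triples, draw the next from the law of $(I,J,X)$ conditioned on

- $(J,X_n)=(J^v,X^v_n)$, if $v$ is odd;
- $(I,X_n)=(I^v,X^v_n)$, if $v$ is even.

Every triple has the law of $(I,J,X)$, and all share the same $X_n$. Since $M$ is even,

$$g_{I^{M+1}}-g_{I^1}=\sum_{v=1}^M(-1)^{v+1}(g_{J^v}-g_{I^v}). \tag{B.11}$$

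Let $Q_n'$ and $Q'_{n+1}$ be the cells of the last triple, and set

$$G=(I^1,X^1_n),\qquad Y=(X^1_{n+k},\dots,X^M_{n+k},X^{M+1}_{n+1}).$$

Expand $H(Y\mid G)$ by the chain rule, and condition each term further on all the earlier triples. By (B.5),

$$H(Y\mid G)\ge(Mk+1)\log L-(M+1)\sum_{l=n}^{n+k-1}D_l. \tag{B.12}$$

*Few walks end in a given cell.* Fix $G$ and $Q'_{n+1}$. This fixes $y=X^{M+1}_{n+1}$. For $1\le q\le k$, it also fixes the derivative of order $k-q$ of (B.11) at $y$, up to an error $w_{n+1,k-q}\le|a_k|\ell_{n+1}^q$. Put $\xi_v=(y-X^v)/\ell_n$. By (B.10), each of the sums

$$\Psi_q(\xi)=\sum_{v=1}^M(-1)^{v+1}\xi_v^q,\qquad 1\le q\le k,$$

lies in a prescribed interval of length $CL^{-q}$. A value of $Y$ confines $\xi$ to a cube of side $L^{-k}$ in $[-1,1]^M$, and distinct values give disjoint cubes. Since $\Psi=(\Psi_1,\dots,\Psi_k)$ is Lipschitz, it maps all the cubes that can occur into one box of volume $CL^{-k(k+1)/2}$.

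Van der Corput's lemma [15, Chapter VIII] gives

$$\Big|\int_{-1}^1e^{\mathrm i(\eta_1z+\dots+\eta_kz^k)}dz\Big|\le C(1+|\eta|)^{-1/k},\qquad\eta\in\mathbb R^k.$$

As $M>k^2$, the image under $\Psi$ of Lebesgue measure on $[-1,1]^M$ has an integrable Fourier transform. It therefore has a bounded density. Comparing volumes,

$$H(Y\mid G,Q'_{n+1})\le\Big(Mk-\frac{k(k+1)}2\Big)\log L+C. \tag{B.13}$$

Finally, (B.6) and (B.11) give $H(Q_n'\mid G)\le C$. Hence

$$H(Q_{n+1}\mid Q_n)\ge H(Q'_{n+1}\mid Q'_n,G)\ge H(Q'_{n+1}\mid G)-C\ge H(Y\mid G)-H(Y\mid G,Q'_{n+1})-C.$$

With (B.12) and (B.13), this proves (B.9).

Now fix $L$ so large that the constants in (B.8) and (B.9) add up to at most $\frac12\log L$. Note that $k(k+1)/2\ge k+1$ for $k\ge2$. Sum (B.8) over $n<n_*$, using (B.9) at the regular indices. Each $D_l$ occurs for at most $m$ values of $n$, so (B.5) gives

$$H(Q_{n_*})-H(Q_0)\ge\Big(\sum_{k\ge2}kn_k+\frac32n_*\Big)\log L-2m(M+1)\log\frac1\omega-C_L. \tag{B.14}$$

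### Step 5: transverse scales

We claim that

$$H(I\mid Q_{n_*})\ge n_1\log L-2\log\frac1\omega-C_L. \tag{B.15}$$

This is trivial if $n_1=0$. Otherwise $k(n_*)=1$. Fix $i,j$, and consider the points $x$ for which $(i,j,x)$ is in the class. At each of them, $|u(x)|\le1$ and $|u'(x)|\ge|a_1|/2$. By (B.3) and (B.1), $|u''|\le C|a_1|/\ell_{n_*}$ within distance $\ell_{n_*}$ of $x$. So two such points at distance at most $c\ell_{n_*}$ are in fact at distance at most $8/|a_1|$.

Put $n'=n_*+n_1$. Since $k(n'-1)=1$, we have $1/|a_1|\le2L\ell_{n'}$. It follows that $H(X_{n'}\mid I,J,X_{n_*})\le C_L$. Using (B.7),

$$H(I\mid Q_{n_*})\ge H(I\mid J,Q_{n_*})\ge H(I\mid J,X_{n_*})-C\ge H(X_{n'}\mid J,X_{n_*})-C_L.$$

Then (B.5) proves (B.15).

### Step 6: counting neighbours

The cell $Q_{n_*}$ is a function of $(I,X_{n_*})$ and determines $X_{n_*}$. The cell $Q_0$ is a function of $I$. Thus

$$H(Q_{n_*})+H(I\mid Q_{n_*})=H(I,X_{n_*})\le H(Q_0)+H(I\mid Q_0)+n_*\log L.$$

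Inserting (B.14) and (B.15),

$$H(I\mid Q_0)\ge\log T+\frac{n_*}2\log L-\big(2m(M+1)+2\big)\log\frac1\omega-C_L.$$

Let $\nu_i$ count the indices $j\ne i$ with $\|g_i-g_j\|_\infty\le Ct_0$. By (B.6), this count includes every other index giving the same value of $Q_0$ as $i$. Also $\nu_I\ge1$, because $J$ is counted. Since $\mathbb P(I=i)\le1/(\omega K)$, Jensen's inequality gives

$$H(I\mid Q_0)\le\mathbb E\log(2\nu_I)\le\log\frac{2N(Ct_0)}{\omega K}.$$

The last two displays prove (B.4), with $1/\beta=2m(M+1)+3$. ∎

## C Proof of Lemma 4.2

**Reductions.** It suffices to treat $\pi_i\equiv1$. The general case follows by applying this one to the families $\{i:\pi_i>t\}$ and integrating over $t>0$. We may assume $K\ge2$, so that $\Delta\le C$. We may then assume that $\tau$ is below any fixed constant, since otherwise the bound is trivial.

Write $X_i=\mu_i+\Sigma_i^{1/2}W_iU_i$ and $Y_i=\mu_i+\Sigma_i^{1/2}U_i$. The law of $Y_i$ is comparable to surface measure on $S_{\theta_i}$. If $X_i\in S_{\theta_i}(\tau)\cap S_{\theta_j}(\tau)$, then $\operatorname{dist}(Y_i,S_{\theta_j})\le C\tau$.

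**Charts.** The triples $(\theta,\theta',x)$ with $\theta,\theta'\in\mathcal P$ and $x\in S_\theta\cap S_{\theta'}$ form a compact set. For each of them, choose orthonormal coordinates $(z,y)\in\mathbb R^{d-1}\times\mathbb R$ centered at $x$, with the $y$-axis tangent to neither ellipsoid. The analytic implicit function theorem provides $a,a'>0$ and a bounded open set $\mathcal O\ni\theta,\theta'$ such that, for $\vartheta\in\mathcal O$,

$$S_\vartheta\cap\{|z|\le3a,\ |y|<a'\}=\{(z,F_\vartheta(z)):|z|\le3a\}.$$

Here $F$ is analytic near $\overline{\mathcal O}\times\{|z|\le3a\}$.

Finitely many sets $\mathcal O\times\mathcal O\times\{|z|<a,\ |y|<a'/2\}$ cover the compact set. For small $\tau$, they also cover all triples with $x\in S_\theta$ and $\operatorname{dist}(x,S_{\theta'})\le C\tau$. In the corresponding chart, such a triple satisfies $|F_\theta(z)-F_{\theta'}(z)|\le C\tau$.

Fix a chart, keep only the indices with $\theta_i\in\mathcal O$, and put $\delta=\Delta K^{1/p}$. After renaming $C\tau$ as $\tau$, it remains to prove

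$$\sum_i\operatorname{vol}\{z:\ |z|<a,\ |F_{\theta_i}(z)-F_{\theta_j}(z)|\le\tau\text{ for some }j\ne i\}\le CK(K\tau/\delta)^\beta. \tag{C.1}$$

**One pair of ellipsoids.** For distinct $\theta,\theta'\in\mathcal O\cap\mathcal P$ and $\varepsilon>0$, we claim that

$$\operatorname{vol}\{z:\ |z|\le3a,\ |F_\theta(z)-F_{\theta'}(z)|\le\varepsilon|\theta-\theta'|\}\le C\varepsilon^{1/4}. \tag{C.2}$$

For unit vectors $v$, put

$$\psi(v)=\rho_{\theta'}^2(\mu+\Sigma^{1/2}v)-1=(v-b)^TB(v-b)-1,$$

where $B=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$ and $b=\Sigma^{-1/2}(\mu'-\mu)$. Let $\eta=\max|\psi|$, attained at $v_0$. The odd part of $\psi$ gives $|b|\le C\eta$. The even part then gives $\|B-I_d\|\le C\eta$. Hence $\eta\ge c|\theta-\theta'|$.

On a great circle through $v_0$, $|\psi|$ is the modulus of a complex polynomial of degree at most $4$, restricted to the unit circle. Factoring this polynomial shows that, for small $\varepsilon$, a point with $|\psi|\le\varepsilon\eta$ lies within $C\varepsilon^{1/4}$ of a root. In polar coordinates about $v_0$, the set $\{|\psi|\le\varepsilon\eta\}$ thus has measure at most $C\varepsilon^{1/4}$. This proves (C.2), because $|\rho_{\theta'}^2(z,F_\theta(z))-1|\le C|F_\theta(z)-F_{\theta'}(z)|$.

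**A random curve.** Let $z_0,\dots,z_4\in\mathbb R^{d-1}$ be independent. Take $z_0$ uniform in the ball of radius $2a$, and the others uniform in the ball of radius $a/4$. For $x\in[0,1]$, put

$$\gamma(x)=\sum_{l=0}^4z_lx^l,\qquad g_i=F_{\theta_i}\circ\gamma.$$

Then $|\gamma|\le3a$, and for each $x$ the density of $\gamma(x)$ is at least $c$ on $\{|z|<a\}$. So the left side of (C.1) is at most $C\,\mathbb E\sum_i|E_i|$, with $E_i$ as in Section 4.

We check (4.1) by the classical Bautin ideal argument (see [13]). The function $u=F_{\theta'}(\gamma(x))-F_\theta(\gamma(x))$ is analytic in $(x,\theta,\theta',z_0,\dots,z_4)$, near a compact set containing all relevant values. The ring of analytic germs at a point is Noetherian. So near each point of this set there is an identity

$$\partial_x^{m+1}u=\sum_{q\le m}c_q\,\partial_x^qu$$

with analytic coefficients $c_q$. Differentiating it gives such an identity for every larger $m$. By compactness, (4.1) holds with the same $m$ and $A$ for all parameters, curves and charts.

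The vector $(\gamma(0),\gamma(1/4),\gamma(1/2),\gamma(3/4),\gamma(1))$ is an invertible linear image of $(z_0,\dots,z_4)$, so its density is bounded. By (C.2),

$$\mathbb P(\|g_i-g_j\|_\infty\le t)\le C\big(t/|\theta_i-\theta_j|\big)^{5/4}.$$

By separation, the $l$-th nearest neighbour of $\theta_i$ is at distance at least $c\Delta l^{1/p}$. As $p>5/4$, summing over pairs gives

$$\mathbb E N(t)\le CK^2\min\{1,(t/\delta)^{5/4}\}.$$

Apply Theorem 4.1 and Jensen's inequality. With $y_r=2^r\tau/\delta$,

$$\mathbb E\sum_i|E_i|\le CK\Big(\frac{K\tau}\delta\Big)^\beta\sum_{r\ge0}\min\{y_r^{-1},y_r^{1/4}\}^\beta\le CK\Big(\frac{K\tau}\delta\Big)^\beta.$$

This proves (C.1). ∎
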